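\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,text={16.5cm,23.5cm},centering]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\textbf{\Large Self-dual dominance rules and a characterization of almost stochastic dominance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The first-order 2-dimensional stochastic dominance (2DSD) index has the same value whether it is computed from distribution functions or from quantile functions. We ask which dominance rules share this property. We determine all closed preorders, on the integrable or on the bounded distributions on the line, that are preserved both by mixing and by comonotone averaging with a common distribution. Neither completeness nor monotonicity is assumed. Each of these \emph{self-dual} rules depends only on the path traced by the running 2DSD index. Among those that strictly prefer larger constants, first-order almost stochastic dominance with violation ratio in $(0,1/2]$ is characterized by two properties: it can be the alternative hypothesis of a nontrivial test, and its verdict does not change when a comparison is replicated at a distant location. Likewise, a real-valued self-dual discrepancy is unchanged by replication if and only if it is a function of the 2DSD index. For nonnegative variables with mean one, the only self-dual rules are the Lorenz order, its reverse and two trivial relations.
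\end{abstract}

\section{Introduction and motivation}

We begin by describing the question, its background and the answers that we obtain.

\subsubsection*{Almost stochastic dominance and the 2DSD index}

Ba\'illo, C\'arcamo and Mora-Corral (2024) treat many stochastic orders at once by means of a \emph{target function} $s$. Dominance means that $s_1\ge s_2$ everywhere. Almost stochastic dominance (ASD), which goes back to Leshno and Levy (2002), allows the negative part of $s_1-s_2$ to carry a fraction $\epsilon$ of its $\mathrm{L}^1$-norm. Both relations, as well as the minimum violation ratio (MVR), can be read from the 2DSD index $(\int(s_1-s_2),\int|s_1-s_2|)$.

Let $X_1$ and $X_2$ have distribution functions $F_1,F_2$ and finite means $\mu_1,\mu_2$. Throughout the paper we write
\[
\theta=F_1-F_2,\qquad \eta=F_2^{-1}-F_1^{-1},\qquad A^\pm=\int_\R\theta^\pm=\int_0^1\eta^\pm .
\]
For the first order, the index and (if $F_1\ne F_2$) the MVR are
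\[
\I(F_1,F_2)=(A^+-A^-,\,A^++A^-),\qquad \epsilon_0=\frac{A^-}{A^++A^-}.
\]
The components of $\I$ are $\mu_2-\mu_1$ and the Wasserstein distance $d_W(F_1,F_2)$. We denote by ASD$(\epsilon)$ the relation $A^-\le\epsilon(A^++A^-)$. For $\epsilon\in[0,1/2]$ it is transitive and reads $A^-\le\gamma A^+$, with $\gamma=\epsilon/(1-\epsilon)$.

\subsubsection*{The topic of this paper}

The construction above depends on the target function, and an order can have more than one. For the first order the two natural choices, $F$ and $-F^{-1}$, give the same index. For variables with mean one, the Lorenz order is the reverse of second stochastic dominance (Atkinson, 1970), but here the indices differ. One compares Gini coefficients and the other compares variances, so they can point in opposite directions. This leads to the following question.

\begin{quote}
\emph{Which dominance rules can be decided from $\theta$ alone and also from $\eta$ alone, each known up to a positive factor? What distinguishes ASD and the 2DSD index among them?}
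\end{quote}

For closed preorders, the first requirement is the independence axiom of expected utility and the second is the dual independence axiom of Yaari (1987). It is classical that a complete increasing preference satisfying both is risk neutral. Without completeness, the axioms have been studied one at a time; see Dubra, Maccheroni and Ok (2004) and Maccheroni (2004). Their intersection has been examined for particular orders. Direct and inverse dominance agree at the first two degrees and not beyond (Muliere and Scarsini, 1989), and Mao and Wang (2022) determine the rank-dependent preferences that respect the fractional orders of M\"uller et al.\ (2017). We know of no description of all the preorders that satisfy both axioms.

The characterizations of ASD that we know start from a class of utilities, transfers or transport costs in which the tolerance already appears; see Leshno and Levy (2002), M\"uller et al.\ (2017) and M\"uller and Wiesel (2026). The last authors also observe that thresholds for transport ratios with convex costs generally fail to be transitive, the absolute value being the exception. The axioms used here mention no area, ratio or tolerance.

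\subsubsection*{Our contributions}

We call a closed preorder \emph{self-dual} if it satisfies both independence axioms. The following results hold on the integrable distributions and also on the bounded ones.

\begin{enumerate}
\item[(1)] We classify the self-dual rules, together with their numerical counterparts, which we call discrepancies. They correspond bijectively to the families of nonempty closed convex sets $K_n\subset\R^n$ (cones, in the case of rules) that are stable under deleting and repeating coordinates.
\item[(2)] We show that every increasing self-dual rule acts on single-crossing pairs as a threshold for the MVR. It can be certified from data if and only if it is implied by ASD$(\epsilon)$ for some $\epsilon>0$.
\item[(3)] We prove that the rules ASD$(\epsilon)$, $0<\epsilon\le1/2$, are the only increasing self-dual rules that are certifiable and invariant under replication. A real-valued self-dual discrepancy is invariant under replication exactly when it is a function of the 2DSD index.
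\item[(4)] For nonnegative variables with mean one, we show that the Lorenz order and its reverse are the only nontrivial self-dual rules. Thus the transfer principle follows, up to its direction, from the two independence axioms, and no nontrivial relaxation of the Lorenz order satisfies both.
\end{enumerate}

\subsubsection*{Organization of this paper}

Section~\ref{S.def} contains the definitions and Section~\ref{S.path} the classification. Section~\ref{S.asd} deals with ASD and the 2DSD index, and Section~\ref{S.lorenz} with the Lorenz order. The proofs are in the Appendix.

\section{Self-dual dominance rules and discrepancies}\label{S.def}

Let $\cP$ be the set of distribution functions on $\R$ with finite mean, and $\cB$ the subset of those with compact support. Let $\cP_\ell\subset\cP$ and $\cB_\ell\subset\cB$ correspond to nonnegative variables with mean one. Convergence always means convergence in $d_W$; in $\cB$ and $\cB_\ell$ we also require the supports to stay in a fixed compact set. The letter $\cD$ denotes one of these four classes, $\|\cdot\|$ is the $\mathrm{L}^1$-norm, and $\delta_x$ is the point mass at $x$. We identify a law with its distribution function, and functions that agree almost everywhere.

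Besides the mixture $\lambda F+(1-\lambda)G$, we use the \emph{comonotone average} $\lambda F\oplus(1-\lambda)G$, whose quantile function is $\lambda F^{-1}+(1-\lambda)G^{-1}$. The first operation pools two populations. The second combines two sources of income that rank individuals in the same way.

A \emph{rule} is a reflexive and transitive relation $\preceq$ on $\cD$ that is closed under limits of sequences. It is \emph{self-dual} if $F_1\preceq F_2$ implies, for all $G\in\cD$ and $\lambda\in(0,1]$,
\[
\lambda F_1+(1-\lambda)G\preceq\lambda F_2+(1-\lambda)G\quad\text{and}\quad \lambda F_1\oplus(1-\lambda)G\preceq\lambda F_2\oplus(1-\lambda)G .
\]

To treat rules and numerical indices together, we call \emph{discrepancy} a sequentially lower semicontinuous map $D:\cD\times\cD\to(-\infty,\infty]$ with
\[
D(F,F)=0\quad\text{and}\quad D(F_1,F_3)\le D(F_1,F_2)+D(F_2,F_3).
\]
Symmetry is not required. We say that $D$ is \emph{self-dual} if, for all $F_1,F_2,G\in\cD$ and $\lambda\in(0,1]$,
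\begin{align}
D\big(\lambda F_1+(1-\lambda)G,\ \lambda F_2+(1-\lambda)G\big)&\le\lambda D(F_1,F_2),\tag{M}\\
D\big(\lambda F_1\oplus(1-\lambda)G,\ \lambda F_2\oplus(1-\lambda)G\big)&\le\lambda D(F_1,F_2).\tag{C}
\end{align}
A rule is identified with the discrepancy that equals $0$ if $F_1\preceq F_2$ and $\infty$ otherwise. The two notions of self-duality then agree. By Lemma~\ref{L.cone} in the Appendix, (M) holds if and only if $D$ is a positively homogeneous function of $\theta$, and (C) holds if and only if it is a positively homogeneous function of $\eta$.

For instance, $d_W$ and the rules ASD$(\epsilon)$, $0\le\epsilon\le1/2$, are self-dual. Almost Lorenz dominance with $0<\epsilon\le1/2$ satisfies (C) on $\cP_\ell$ but not (M); see Proposition~\ref{P.pool}.

\section{The 2DSD path and the classification}\label{S.path}

In this section and the next, $\cD$ is $\cP$ or $\cB$. The index $\I$ is the endpoint of two curves:
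\[
\Gamma_\theta(t)=\Big(\int_{-\infty}^t\theta,\int_{-\infty}^t|\theta|\Big),\ \ t\in[-\infty,\infty],\qquad
\Gamma_\eta(p)=\Big(\int_0^p\eta,\int_0^p|\eta|\Big),\ \ p\in[0,1].
\]
The following elementary fact underlies the known equivalences between direct and inverse dominance.

\begin{proposition}\label{P.path}
For $F_1,F_2\in\cP$, the curves $\Gamma_\theta$ and $\Gamma_\eta$ have the same image. Moreover, the vectors $(\int_{t_{i-1}}^{t_i}\theta)_{i=1}^n$, with $-\infty=t_0\le\dots\le t_n=\infty$, are the same as the vectors $(\int_{p_{i-1}}^{p_i}\eta)_{i=1}^n$, with $0=p_0\le\dots\le p_n=1$.
\end{proposition}

We call this image the \emph{2DSD path} of the pair, and these vectors its \emph{increment vectors}. They are determined by the path.

A \emph{hereditary family} is a sequence $K=(K_n)_{n\ge1}$ of nonempty closed convex sets $K_n\subset\R^n$ such that
\[
v\in K_n\ \text{ and }\ 1\le i_1\le\dots\le i_m\le n\quad\Longrightarrow\quad(v_{i_1},\dots,v_{i_m})\in K_m .
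\]
A \emph{$K$-step function} on $\R$, or on $(0,1)$, takes the values $v_1,\dots,v_n$ on the consecutive intervals of a finite partition, where $v\in K_n$. Its values at any points $x_1\le\dots\le x_m$ then form a vector of $K_m$. By Proposition~\ref{P.path} we can define
\begin{equation}\label{E.DK}
D_K(F_1,F_2)=\sup_{n,\,v,\,a}(-v\cdot a)=\sup_v\Big(-\int_\R v\,\theta\Big)=\sup_w\Big(-\int_0^1w\,\eta\Big).
\end{equation}
The first supremum runs over $v\in K_n$ and increment vectors $a\in\R^n$, and the other two over $K$-step functions.

\begin{theorem}\label{T.class}
The map $K\mapsto D_K$ is a bijection from the hereditary families onto the self-dual discrepancies on $\cD$. The family $K$ is determined by the values of $D_K$ on finitely supported pairs. Furthermore:
\begin{enumerate}
\item[(a)] $D_K$ is a rule if and only if every $K_n$ is a cone. In that case, $F_1\preceq F_2$ if and only if $\int v\,\theta\ge0$ for all $K$-step functions $v$.
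\item[(b)] $D_K$ is real-valued if and only if $K_1$ is bounded. In that case, it is Lipschitz for $d_W$.
\end{enumerate}
In particular, a self-dual discrepancy depends on a pair only through its 2DSD path.
\end{theorem}

If $u'=v$, then $\int v\,\theta=\E u(X_2)-\E u(X_1)$, while $\int w\,\eta$ is the difference of two Yaari functionals. A self-dual rule is therefore the unanimous judgement of a set of expected utility maximizers and also of a set of Yaari decision makers. The marginal utilities of the former and the rank weights of the latter are described by the \emph{same} family $K$. Formula \eqref{E.DK} resembles the reparametrization invariant norms of Frosini and Landi (2009). There the invariance is part of the definition; here it is deduced from (M) and (C).

\begin{example}[Classical orders and the Wasserstein distance]
Nonnegative vectors give the usual stochastic order. Nonnegative nonincreasing vectors give second stochastic dominance, that is, $\int_{-\infty}^t\theta\ge0$ for all $t$. Nonnegative nondecreasing vectors give the stop-loss order, $\int_t^\infty\theta\ge0$ for all $t$. The cubes $[-1,1]^n$ give $d_W$.
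\end{example}

\begin{example}[Almost and fractional dominance]
The cones $\{v\ge0:\min v\ge\gamma\max v\}$ give ASD$(\epsilon)$, with $\gamma=\epsilon/(1-\epsilon)$. The cones $\{v\ge0:v_i\ge\gamma v_j\text{ for }i\le j\}$ give the $(1+\gamma)$-dominance of M\"uller et al.\ (2017).
\end{example}

\begin{example}[Bounded $r$-variation]\label{X.var}
For $r\ge1$, let $K_n$ consist of the vectors $v\ge0$ such that $(\sum_k|v_{i_{k+1}}-v_{i_k}|^r)^{1/r}\le\min v$ whenever $i_1\le\dots\le i_m$. These rules are pairwise different, since for $h>0$ we have $(1,1+h,1)\in K_3$ if and only if $h\le2^{-1/r}$.
\end{example}

\section{A characterization of almost stochastic dominance}\label{S.asd}

\subsection{The minimum violation ratio as a threshold}

A rule is \emph{increasing} if $\delta_0\preceq\delta_1$ and $\delta_1\not\preceq\delta_0$.

One reason given by Ba\'illo et al.\ (2024) for using ASD is that, unlike exact dominance, it can be placed in the alternative hypothesis. We use a weak form of this property. Consider the null hypothesis formed by the pairs $(G_1,G_2)$ supported in $[0,1]$ with $G_1\not\preceq G_2$. The rule is \emph{certifiable} if some test of this null, based on two independent samples of finite size, has power greater than its size at some pair whose supports are contained in $(0,1)$.

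\begin{theorem}\label{T.thr}
Let $\preceq$ be an increasing self-dual rule. There are $\epsilon_L,\epsilon_R\in[0,1/2]$ such that, with $\epsilon_*=\min(\epsilon_L,\epsilon_R)$:
\begin{enumerate}
\item[(a)] If $F_1\ne F_2$, with $\theta\le0$ to the left of some point and $\theta\ge0$ to its right, then $F_1\preceq F_2$ if and only if $\epsilon_0\le\epsilon_L$. For the opposite sign pattern, the same holds with $\epsilon_R$.
\item[(b)] ASD$(\epsilon_*)$ implies $\preceq$. If $\epsilon_L=0$, then $\preceq$ implies second stochastic dominance. If $\epsilon_R=0$, then $\preceq$ implies the stop-loss order.
\item[(c)] The rule is certifiable if and only if $\epsilon_*>0$, that is, if and only if it is implied by ASD$(\epsilon)$ for some $\epsilon>0$.
\end{enumerate}
\end{theorem}

In general the thresholds do not determine the rule: all the rules of Example~\ref{X.var} have $\epsilon_L=\epsilon_R=1/3$. They do determine it under risk aversion.

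\begin{corollary}\label{C.ssd}
The increasing self-dual rules implied by second stochastic dominance are exactly the rules
\begin{equation}\label{E.ssd}
(1-2\epsilon)\,\sup_t\int_{-\infty}^t(F_2-F_1)\le\epsilon\,(\mu_2-\mu_1),\qquad 0\le\epsilon\le1/2 .
\end{equation}
\end{corollary}

The rules \eqref{E.ssd} appear in Tsetlin et al.\ (2015) as a special case of generalized almost dominance. The corollary says that there are no others. A self-dual relaxation of the second order must measure the violation by its height rather than by its area.

\subsection{Replication and the 2DSD index}

Let $F_1,F_2\in\cB$ be supported in a compact interval $J$, and let $c$ exceed the length of $J$. The \emph{$k$-fold replica} of the pair is
\[
F_j^{[k]}=\frac1k\sum_{i=0}^{k-1}F_j(\cdot-ic),\qquad j=1,2 .
\]
It describes $k$ groups with disjoint ranges of outcomes, each undergoing the same change. Equivalently, one adds an independent background risk whose value can be read from the final outcome. The replica has the same 2DSD index as the original pair, and its 2DSD path does not depend on $c$. We consider the following condition: for all $F_1,F_2\in\cB$,
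\begin{equation}
D\big(F_1^{[2]},F_2^{[2]}\big)=D(F_1,F_2)\quad\text{for all sufficiently large }c.\tag{R}
\end{equation}

The next result shows that, after many replications, a real-valued self-dual discrepancy sees only the endpoint of the path, and a certifiable increasing self-dual rule behaves like ASD.

\begin{theorem}\label{T.rep}
\begin{enumerate}
\item[(a)] Let $D$ be a real-valued self-dual discrepancy. There is a sublinear function $h:\R^2\to\R$ such that
\[
\lim_{k\to\infty}D\big(F_1^{[k]},F_2^{[k]}\big)=h\big(\I(F_1,F_2)\big),\qquad F_1,F_2\in\cB .
\]
Moreover, $D$ satisfies {\rm(R)} if and only if it is a function of the 2DSD index.
\item[(b)] Let $\preceq$ be an increasing, self-dual and certifiable rule. There is $\epsilon_\infty\in(0,1/2]$ such that $\preceq$ implies ASD$(\epsilon_\infty)$, and $F_1^{[k]}\preceq F_2^{[k]}$ for all large $k$ whenever $F_1\ne F_2$ belong to $\cB$ and $\epsilon_0<\epsilon_\infty$.
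\end{enumerate}
\end{theorem}

\begin{theorem}\label{T.asd}
An increasing rule on $\cP$ or on $\cB$ is certifiable and satisfies {\rm(M)}, {\rm(C)} and {\rm(R)} if and only if it is ASD$(\epsilon)$ for some $\epsilon\in(0,1/2]$. None of these four conditions can be omitted.
\end{theorem}

\section{Application to the Lorenz order}\label{S.lorenz}

For $F_j\in\cP_\ell$, the Lorenz curve is $\ell_j(p)=\int_0^pF_j^{-1}$.

\begin{theorem}\label{T.lorenz}
On $\cP_\ell$, and also on $\cB_\ell$, there are exactly four self-dual rules: the Lorenz order $\ell_1\ge\ell_2$, its reverse $\ell_1\le\ell_2$, equality of distributions, and the relation that holds for all pairs.
\end{theorem}

Consequently, a self-dual rule that ranks even one pair of crossing Lorenz curves declares all distributions equivalent. This may be compared with the characterization of the Gini ordering among complete orderings by two independence axioms; see Aaberge (2001) and also Wei (2026). The second axiom in that result averages inverse Lorenz curves, whereas (M) pools populations.

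For the almost Lorenz dominance of Zheng (2018), the failure of (M) is as large as possible. Its MVR is $\int(\ell_2-\ell_1)^+/\|\ell_1-\ell_2\|$.

\begin{proposition}\label{P.pool}
Let $F_1,F_2\in\cB_\ell$ be such that $\ell_1-\ell_2$ takes both signs. As $G\in\cB_\ell$ and $\lambda\in(0,1)$ vary, the Lorenz MVR of the pair $(\lambda F_1+(1-\lambda)G,\ \lambda F_2+(1-\lambda)G)$ takes values arbitrarily close to $0$ and to $1$.
\end{proposition}

Thus a conclusion of almost, but not exact, Lorenz dominance between two bounded income distributions can always be reversed by adding the same group of people to both.

\appendix
\section{Appendix: proofs}

\subsection{Proof of Proposition~\ref{P.path}}

Consider the following subsets of $\R\times(0,1)$:
\[
S^+=\{(x,p):F_2(x)<p\le F_1(x)\},\qquad S^-=\{(x,p):F_1(x)<p\le F_2(x)\}.
\]
Their vertical sections have lengths $\theta^\pm(x)$, and their horizontal sections have lengths $\eta^\pm(p)$. Hence the two curves have the same endpoints.

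Fix $t\in\R$ and put $p_j=F_j(t)$. By symmetry we may assume $p_2\le p_1$. On $S^-$, $x\le t$ implies $p\le p_2$, and $x>t$ implies $p>p_1$. Therefore $\int_{-\infty}^t\theta^-=\int_0^p\eta^-$ for every $p\in[p_2,p_1]$. On $S^+$, $x\le t$ implies $p\le p_1$, and $x>t$ implies $p>p_2$. Therefore
\[
\int_0^{p_2}\eta^+\le\int_{-\infty}^t\theta^+\le\int_0^{p_1}\eta^+ .
\]
By continuity, $\Gamma_\theta(t)=\Gamma_\eta(p)$ for some $p\in[p_2,p_1]$.

Along either curve the second coordinate is continuous, nondecreasing and onto $[0,\|\theta\|]$, and it determines the first. So both images are graphs over this interval. As one contains the other, they are the graph of the same function $g$. Both sets of vectors in the statement consist of the vectors $(g(y_i)-g(y_{i-1}))_{i=1}^n$ with $0=y_0\le\dots\le y_n=\|\theta\|$. \qed

\subsection{Three lemmas}

Part (a) of the first lemma adapts the standard cancellation argument for incomplete preferences; see Dubra et al.\ (2004).

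\begin{lemma}\label{L.cone}
Let $D$ be a discrepancy on any of the four classes.
\begin{enumerate}
\item[(a)] Assume {\rm(M)}. If two pairs satisfy $\theta'=c\,\theta$ with $c>0$, then $D(F_1',F_2')=c\,D(F_1,F_2)$. Under {\rm(C)}, the same holds with $\eta$ in place of $\theta$.
\item[(b)] Assume {\rm(C)} and let $\cD$ be $\cP$ or $\cB$. Then $D(F_1,F_2)=d(\eta)$, where $d$ is positively homogeneous and subadditive. Let $b_k\to b$ in $\mathrm{L}^1(0,1)$, with uniformly bounded supremum norms and variations, and let $r_{j,k}\to r_j$ be quantile functions of laws converging in $\cD$. Then
\[
d(b+r_2-r_1)\le\liminf_k d(b_k+r_{2,k}-r_{1,k}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x,y,z$ denote distribution functions in case (M) and quantile functions in case (C). For $\beta\in(0,1]$, put $x_\beta=\beta x+(1-\beta)z$, define $y_\beta$ likewise, and let $f(\beta)=D(x_\beta,y_\beta)/\beta$. The axiom says that $f(\beta)\le f(1)$. With $\beta'=2\beta/(1+\beta)$, we have
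\[
x_{\beta'}=\frac{x_\beta+\beta x}{1+\beta},\qquad \frac{y_\beta+\beta x}{1+\beta}=\frac{x_\beta+\beta y}{1+\beta},\qquad y_{\beta'}=\frac{y_\beta+\beta y}{1+\beta}.
\]
The triangle inequality through the middle point and the axiom give $f(\beta')\le f(\beta)$. The iterates of $\beta\mapsto\beta'$ tend to $1$, so $f(1)\le f(\beta)$ by lower semicontinuity. Hence the axiom holds with equality. If now $y'-x'=c(y-x)$, then $cy+x'=cx+y'$, and
\[
\frac{c}{1+c}\,D(x,y)=D\Big(\frac{cx+x'}{1+c},\frac{cy+x'}{1+c}\Big)=\frac1{1+c}\,D(x',y').
\]

(b) By (a), $d$ is well defined and positively homogeneous. It is subadditive because, for quantile functions, $D(x+x',y+y')\le D(x+x',y+x')+D(y+x',y+y')$.

Write $b_k=b_{2,k}-b_{1,k}$, with $b_{j,k}$ nondecreasing and uniformly bounded. Take a subsequence that attains the lower limit. By Helly's theorem, along a further subsequence the quantile functions $b_{j,k}+r_{j,k}$ define laws that converge in $\cD$. The inequality follows from the lower semicontinuity of $D$.
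\end{proof}

The second lemma shows that mixing with a discrete law cuts $\eta$ into pieces, whose positions are controlled by the weights of the atoms.

\begin{lemma}\label{L.layer}
Let $F_1,F_2\in\cP$, $\lambda\in(0,1)$, and let $t_0\le\dots\le t_n$ be real. Put $H_j=\lambda F_j+\sum_{i=0}^nm_i\delta_{t_i}$, where the $m_i\ge0$ have sum $1-\lambda$, and $\pi_i=m_0+\dots+m_{i-1}$. Then
\begin{equation}\label{E.layer}
H_2^{-1}(p)-H_1^{-1}(p)=\sum_{i=1}^n\eta_i\Big(\frac{p-\pi_i}{\lambda}\Big)+r_2(p)-r_1(p),
\end{equation}
where, for fixed $\lambda$, the functions $\eta_i$ and $r_j$ do not depend on the weights $m_i$. Each $\eta_i$ has bounded variation, vanishes outside $(0,1]$ and satisfies
\[
\int\eta_i=\int_{t_{i-1}}^{t_i}\theta,\qquad\|\eta_i\|\le\int_{t_{i-1}}^{t_i}|\theta| .
\]
Each $r_j$ is nondecreasing, with $\|r_j\|\le\lambda\,\E[(t_0-X_j)^++(X_j-t_n)^+]$, and $r_j\ge0$ if $X_j\ge t_0$.
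\end{lemma}

\begin{proof}
The left side of \eqref{E.layer} is $\int_\R(1_{\{H_2(x)<p\}}-1_{\{H_1(x)<p\}})\dd x$. We have $H_j=\lambda F_j$ on $(-\infty,t_0)$, $H_j=\pi_i+\lambda F_j$ on $[t_{i-1},t_i)$, and $H_j=1-\lambda+\lambda F_j$ on $[t_n,\infty)$. Splitting the integral gives \eqref{E.layer} with
\begin{align*}
\eta_i(u)&=\int_{t_{i-1}}^{t_i}\big(1_{\{F_2(x)<u\}}-1_{\{F_1(x)<u\}}\big)\dd x,\\
r_j(p)&=\int_{t_n}^\infty1_{\{1-\lambda+\lambda F_j(x)<p\}}\dd x-\int_{-\infty}^{t_0}1_{\{\lambda F_j(x)\ge p\}}\dd x .
\end{align*}
Each $\eta_i$ is a difference of bounded monotone functions. The remaining properties follow from these formulas and Fubini's theorem.
\end{proof}

For $a\in\R^n$, let $\eta_a$ be the function equal to $na_i$ on $((i-1)/n,i/n]$. It is the quantile difference of a finitely supported pair. The third lemma is the step where the two axioms interact. Mixing slides the pieces of $\eta$, and comonotone averaging over their positions flattens them.

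\begin{lemma}\label{L.key}
Let $D$ be a self-dual discrepancy on $\cP$ or $\cB$. Then $d(\eta_a)\le D(F_1,F_2)$ for every increment vector $a$ of $(F_1,F_2)$.
\end{lemma}

\begin{proof}
We may assume $D(F_1,F_2)<\infty$. Let $a_i=\int_{t_{i-1}}^{t_i}\theta$. By Lemma~\ref{L.cone}(b), the map $a\mapsto d(\eta_a)$ is lower semicontinuous, so we may also assume that $t_1,\dots,t_{n-1}$ are finite.

Take $T$ large and $\lambda=1/T<1/n$. For $0\le s\le1/n-\lambda$, apply Lemma~\ref{L.layer} with
\[
\text{atoms }\ -T,\ t_1,\ \dots,\ t_{n-1},\ T\qquad\text{and weights }\ s,\ \tfrac1n,\ \dots,\ \tfrac1n,\ \tfrac1n-\lambda-s .
\]
Then $\pi_i=s+(i-1)/n$. Denote the sum in \eqref{E.layer} by $b^s$. By (M),
\[
d(b^s+r_2-r_1)\le\lambda D(F_1,F_2).
\]
The map $s\mapsto b^s$ is continuous in $\mathrm{L}^1$, with uniformly bounded supremum norms and variations. By the convexity of $d$ and Lemma~\ref{L.cone}(b), applied to Riemann sums, the inequality remains true when $b^s$ is replaced by its average over $s$. Multiplying by $(1-n\lambda)/\lambda$, we get
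\begin{equation}\label{E.avg}
d\Big(\zeta+\frac{1-n\lambda}{\lambda}(r_2-r_1)\Big)\le(1-n\lambda)D(F_1,F_2),
\end{equation}
where, with $N_i(u)=\int_{-\infty}^u\eta_i$,
\[
\zeta(p)=\frac n\lambda\int_0^{1/n-\lambda}b^s(p)\dd s=n\sum_{i=1}^n\Big[N_i\Big(\frac{p-(i-1)/n}{\lambda}\Big)-N_i\Big(\frac{p-i/n+\lambda}{\lambda}\Big)\Big].
\]
The function $N_i$ vanishes on $(-\infty,0]$, equals $\int\eta_i$ on $[1,\infty)$ and has variation $\|\eta_i\|$. So the supremum norm and the variation of $\zeta$ are at most $2n\|\theta\|$, for every $T$.

As $T\to\infty$, we have $\int\eta_i\to a_i$, and hence $\zeta\to\eta_a$ almost everywhere and in $\mathrm{L}^1$. Also $\|r_j\|/\lambda\le\E(|X_j|-T)^+\to0$, and $r_j=0$ for large $T$ if $X_j$ is bounded. Lemma~\ref{L.cone}(b) and \eqref{E.avg} give the result.
\end{proof}

\subsection{Proof of Theorem~\ref{T.class}}

Let $K$ be hereditary. By \eqref{E.DK}, $D_K$ is a nonempty supremum of continuous linear functionals of $\theta$, so it is a discrepancy that satisfies (M). It is also such a supremum in $\eta$, which gives (C).

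\emph{Injectivity.} For a $K$-step function $w$ and $a\in\R^n$,
\[
\int_0^1w\,\eta_a=n\int_0^{1/n}\sum_{i=1}^na_i\,w\Big(\frac{i-1}n+s\Big)\dd s
\]
is an average of numbers $v\cdot a$ with $v\in K_n$. Conversely, each such number is attained by some $w$. Hence $D_K=\sup_{v\in K_n}(-v\cdot a)$ on the pairs with $\eta=\eta_a$. These values determine the closed convex set $K_n$.

\emph{Surjectivity.} Let $D$ be self-dual and put $d_n(a)=d(\eta_a)$. By Lemma~\ref{L.cone}(b), $d_n:\R^n\to(-\infty,\infty]$ is sublinear and lower semicontinuous, with $d_n(0)=0$. Such a function is the support function of a nonempty closed convex set (Rockafellar, 1970, Section 13). Thus
\[
d_n(a)=\sup_{v\in K_n}(-v\cdot a),\qquad K_n=\{v:-v\cdot a\le d_n(a)\text{ for all }a\in\R^n\}.
\]

To check heredity, let $v\in K_n$, $i_1\le\dots\le i_m$ and $b\in\R^m$. The vector $a\in\R^n$ with $a_i=\sum_{k:\,i_k=i}b_k$ is an increment vector of a pair with $\eta=\eta_b$. By Lemma~\ref{L.key},
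\[
-\sum_{k=1}^mv_{i_k}b_k=-v\cdot a\le d_n(a)\le d_m(b).
\]
As $b$ is arbitrary, $(v_{i_1},\dots,v_{i_m})\in K_m$.

Lemma~\ref{L.key} also gives $D_K\le D$. For the converse, replace each $F_j^{-1}$ by its averages over the intervals $((i-1)/n,i/n]$. The resulting laws converge to $F_j$ in $\cD$. Their quantile difference is $\eta_{a^{(n)}}$, where $a^{(n)}_i=\int_{(i-1)/n}^{i/n}\eta$ defines an increment vector. Therefore
\[
D(F_1,F_2)\le\liminf_nd_n(a^{(n)})\le D_K(F_1,F_2).
\]

Finally, a support function takes only the values $0$ and $\infty$ if and only if its set is a cone. Together with \eqref{E.DK}, this proves (a). If $D_K$ is real-valued, then $d_1(\pm1)<\infty$, so $K_1$ is bounded. If $K_1$ is bounded, then the $K$-step functions are uniformly bounded, so $D_K$ is finite and Lipschitz. This proves (b). \qed

\subsection{Proofs of Theorem~\ref{T.thr} and Corollary~\ref{C.ssd}}

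\begin{proof}[Proof of Theorem~\ref{T.thr}]
Let $K$ be the family of the rule. Since the rule is increasing, $K_1=[0,\infty)$. So $K_2$ is a closed convex cone in $[0,\infty)^2$ that contains $(1,1)$. Define
\[
\gamma_L=\min\{\gamma:(1,\gamma)\in K_2\},\qquad\gamma_R=\min\{\gamma:(\gamma,1)\in K_2\},\qquad\gamma_*=\min(\gamma_L,\gamma_R).
\]
These numbers lie in $[0,1]$. Let $\epsilon_L,\epsilon_R,\epsilon_*$ be their images under $\gamma\mapsto\gamma/(1+\gamma)$. Every $K$-step function $v$ is nonnegative and satisfies
\begin{equation}\label{E.two}
v(y)\ge\gamma_Lv(x)\ \text{ and }\ v(x)\ge\gamma_Rv(y)\ \text{ for }x\le y,\qquad\text{so that }\min v\ge\gamma_*\max v .
\end{equation}

(a) Let $t$ be the crossing point. The step function equal to $1$ before $t$ and $\gamma_L$ after $t$ shows that $F_1\preceq F_2$ implies $A^-\le\gamma_LA^+$. Conversely, let $M$ be the maximum of a $K$-step function $v$ to the left of $t$. By \eqref{E.two}, $\int v\,\theta\ge M(\gamma_LA^+-A^-)$. The other sign pattern is symmetric.

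(b) By \eqref{E.two}, $\int v\,\theta\ge(\gamma_*A^+-A^-)\max v$, which proves the first claim. If $\gamma_L=0$, every $1_{(-\infty,t)}$ is a $K$-step function. If $\gamma_R=0$, so is every $1_{[t,\infty)}$.

(c) By (a) and (b), $\epsilon_*>0$ if and only if some ASD$(\epsilon)$ with $\epsilon>0$ implies the rule.

Suppose that $\epsilon_*=0$. We use a contamination argument in the style of Bahadur and Savage (1956). Let $F_1,F_2$ have supports contained in $(0,1)$, and let $\tau\in(0,1)$. If $\epsilon_L=0$, the pair $(F_1,(1-\tau)F_2+\tau\delta_0)$ violates second stochastic dominance near $0$. If $\epsilon_R=0$, the pair $((1-\tau)F_1+\tau\delta_1,F_2)$ violates the stop-loss order near $1$. By (b), the contaminated pair belongs to the null. For any test, its rejection probability tends to that of $(F_1,F_2)$ as $\tau\to0$. So the power at $(F_1,F_2)$ does not exceed the size.

Suppose that $\epsilon_*>0$. By (b), the functional $\phi=\int\theta-(1-2\epsilon_*)\|\theta\|$ is negative under the null. Let $\hat\phi$ be its plug-in estimator from $n$ observations of each population. For laws on $[0,1]$ we have $\E\|\hat F_j-F_j\|\le1/(2\sqrt n)$, and hence $\E|\hat\phi-\phi|\le2/\sqrt n$. By Markov's inequality, the test that rejects when $\hat\phi>n^{-1/4}$ has size at most $2n^{-1/4}$. Its power tends to one wherever $\phi>0$, for instance at $(\delta_{1/3},\delta_{2/3})$.
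\end{proof}

\begin{proof}[Proof of Corollary~\ref{C.ssd}]
A pair with $\eta=\eta_{(1,-1)}$ is ordered by second stochastic dominance, by Proposition~\ref{P.path}. So $v_1\ge v_2$ on $K_2$. Put $\gamma=\gamma_L$. Every $K$-step function $v$ is then nonincreasing, with $\min v\ge\gamma\max v$.

If $\gamma=1$, such a function is a nonnegative constant. If $\gamma<1$, and $v$ takes the values $v_1\ge\dots\ge v_n$ with jumps at $t_1,\dots,t_{n-1}$, then
\[
v=\frac{v_n-\gamma v_1}{1-\gamma}+\sum_{i=1}^{n-1}\frac{v_i-v_{i+1}}{1-\gamma}\big(\gamma+(1-\gamma)1_{(-\infty,t_i)}\big).
\]
All the coefficients are nonnegative, and both $1$ and $\gamma+(1-\gamma)1_{(-\infty,t)}$ are $K$-step functions. So the rule is $\gamma\int\theta+(1-\gamma)\int_{-\infty}^t\theta\ge0$ for all $t\le\infty$, which is \eqref{E.ssd} with $\epsilon=\epsilon_L$.

Conversely, the nonnegative nonincreasing vectors with $v_n\ge\gamma v_1$ form a hereditary family of cones. By the same computation its rule is \eqref{E.ssd}, which is increasing and is implied by second stochastic dominance.
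\end{proof}

\subsection{Proofs of Theorems~\ref{T.rep} and~\ref{T.asd}}

For a hereditary family $K$, let
\[
S=\{(m,M):m\le M\text{ and }[m,M]^n\subset K_n\text{ for all }n\}.
\]
This set is closed, and it contains $(v,v)$ for every $v\in K_1$. We write $\theta^{[k]}=F_1^{[k]}-F_2^{[k]}$.

\begin{lemma}\label{L.rep}
\begin{enumerate}
\item[(a)] If $(m,M)\in S$, then $D_K(F_1,F_2)\ge MA^--mA^+$.
\item[(b)] Let $F_1,F_2\in\cB$. For $k$ in an infinite set of positive integers, let $v_k$ be a $K$-step function with values in a fixed compact interval $V$. Then there is $(m,M)\in S\cap V^2$ such that
\[
\limsup_k\Big(-\int v_k\,\theta^{[k]}\Big)\le MA^--mA^+ .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every step function with values in $\{m,M\}$ is a $K$-step function. Such functions approximate $m1_{\{\theta>0\}}+M1_{\{\theta\le0\}}$ in $\mathrm{L}^1(|\theta|\dd x)$.

(b) Let $m_{k,i}$ and $M_{k,i}$ be the minimum and the maximum of $v_k$ on the block $J+ic$, for $0\le i<k$. Let $\nu_k$ be the empirical measure of the $k$ points $(m_{k,i},M_{k,i})\in V^2$. Then
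\[
-\int v_k\,\theta^{[k]}\le\int(M'A^--m'A^+)\dd\nu_k(m',M').
\]
Pass to a subsequence that attains the upper limit and along which $\nu_k$ converges weakly to some $\nu$. Let $(m,M)$ maximize the integrand over the support of $\nu$. The required inequality holds and $m\le M$. It remains to show that $[m,M]^n\subset K_n$.

Fix $n$, a vector $w\in\{m,M\}^n$ and $\tau>0$. The open square of half-side $\tau$ centred at $(m,M)$ has positive $\nu$-measure. So, for large $k$, it contains the points of at least $n$ blocks. In the $l$th of these blocks, choose a point where $v_k$ attains its minimum if $w_l=m$, and its maximum otherwise. The chosen points are increasing, so the values of $v_k$ at them form a vector of $K_n$. Each coordinate of this vector is within $\tau$ of that of $w$. Since $K_n$ is closed, $w\in K_n$. Since it is convex, $[m,M]^n\subset K_n$.
\end{proof}

The 2-fold replica of a $k$-fold replica has the same 2DSD path as the $2k$-fold replica. Hence, by Theorem~\ref{T.class} and induction, a self-dual discrepancy that satisfies (R) also satisfies
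\begin{equation}\label{E.iter}
D\big(F_1^{[k]},F_2^{[k]}\big)=D(F_1,F_2),\qquad k=2,4,8,\dots,\quad F_1,F_2\in\cB .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T.rep}]
(a) Here $D=D_K$, and $K_1$ and $S$ are compact. Define
\[
h(x,y)=\max_{(m,M)\in S}\frac{M(y-x)-m(y+x)}2,\qquad\text{so that}\quad h(\I)=\max_{(m,M)\in S}(MA^--mA^+).
\]
Replicas have the same areas $A^\pm$ as the original pair. So Lemma~\ref{L.rep}(a) gives $D(F_1^{[k]},F_2^{[k]})\ge h(\I)$. Lemma~\ref{L.rep}(b), with $V=K_1$ and $v_k$ within $1/k$ of the supremum in \eqref{E.DK}, gives the opposite inequality in the limit.

If (R) holds, then $D=h(\I)$ on $\cB\times\cB$ by \eqref{E.iter}, and on $\cD\times\cD$ by continuity. Conversely, every function of $\I$ satisfies (R).

(b) By Theorem~\ref{T.thr}(c), $\gamma_*>0$. Let $\gamma_\infty=\min\{\gamma:(\gamma,1)\in S\}$, which lies in $[\gamma_*,1]$, and $\epsilon_\infty=\gamma_\infty/(1+\gamma_\infty)$. By Lemma~\ref{L.rep}(a), $F_1\preceq F_2$ implies $A^-\le\gamma_\infty A^+$.

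Now suppose that $A^-<\gamma_\infty A^+$ and that infinitely many replicas are not ordered. For these $k$ there are $K$-step functions with $\int v_k\,\theta^{[k]}<0$. We normalize them so that $\max v_k=1$. By \eqref{E.two}, their values lie in $[\gamma_*,1]$. Lemma~\ref{L.rep}(b) yields $(m,M)\in S$ with $M\ge\gamma_*>0$ and $mA^+\le MA^-$. As the sets $K_n$ are cones, $(m/M,1)\in S$. But $m/M\le A^-/A^+<\gamma_\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T.asd}]
For $\epsilon\in(0,1/2]$, ASD$(\epsilon)$ is an increasing self-dual rule. It satisfies (R) because it depends only on $\I$, and it is certifiable by Theorem~\ref{T.thr}(c).

Conversely, let an increasing rule satisfy the four conditions. By Theorem~\ref{T.rep}(b) and \eqref{E.iter}, it implies ASD$(\epsilon_\infty)$, and it holds for every pair in $\cB$ with $A^-<\gamma_\infty A^+$. If $A^-=\gamma_\infty A^+>0$, adding a constant $\tau>0$ to $X_2$ increases $A^+$ strictly and does not increase $A^-$. Letting $\tau\to0$, we see that this pair is ordered too. If $A^-=A^+=0$, the pair is ordered by reflexivity. So the rule agrees with ASD$(\epsilon_\infty)$ on $\cB$, and hence on $\cD$ by Theorem~\ref{T.class}.

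Finally, we give four increasing rules. Each satisfies three of the conditions and differs from ASD$(\epsilon)$ for all $\epsilon\in(0,1/2]$.

\emph{Without certifiability.} Second stochastic dominance satisfies (M), (C) and (R).

\emph{Without {\rm(R)}.} The rule \eqref{E.ssd} with $\epsilon=1/4$ is self-dual, with $\epsilon_L=1/4$ and $\epsilon_R=1/2$. It is therefore certifiable, whereas the two thresholds of an ASD rule are equal.

\emph{Without {\rm(M)}.} Let $F_1\preceq F_2$ mean $\inf_B\int_B\eta\ge0$, where $B$ ranges over the Borel subsets of $(0,1)$ of measure $1/2$. This rule satisfies (C). It satisfies (R) because replication preserves the distribution of $\eta$ under Lebesgue measure. The infimum is Lipschitz for $d_W$ and positive at $(\delta_{1/3},\delta_{2/3})$, so it can replace $\phi$ in the test of Theorem~\ref{T.thr}(c). If $X_1=0$ and $X_2$ is uniform on $\{-\tau,1\}$, with $\tau>0$, the pair is not ordered, although its MVR tends to $0$ with $\tau$.

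\emph{Without {\rm(C)}.} Let $F_1\preceq F_2$ mean that $(X_1+U,X_2+U)$ satisfies ASD$(1/4)$, where $U$ is independent and uniform on $[0,1]$. Adding $U$ replaces $\theta$ by $\theta*1_{[0,1]}$. So this rule satisfies (M) and (R). It is implied by ASD$(1/4)$, hence certifiable. Take a pair with $1/4<\epsilon_0<1/2$. By the $\mathrm{L}^1$ convergence of approximate identities, the MVR of $(\sigma X_1+U,\sigma X_2+U)$ tends to $0$ as $\sigma\to0$ and to $\epsilon_0$ as $\sigma\to\infty$. Thus the rule, unlike ASD, is not scale invariant.
\end{proof}

\subsection{Proofs of Theorem~\ref{T.lorenz} and Proposition~\ref{P.pool}}

\begin{proof}[Proof of Theorem~\ref{T.lorenz}]
Let $Q$ be one of the cones $[0,\infty)$, $(-\infty,0]$, $\R$ and $\{0\}$. The four relations in the statement are
\begin{equation}\label{E.Q}
q\,(\ell_1(p)-\ell_2(p))\ge0\quad\text{for all }q\in Q\text{ and }p\in[0,1].
\end{equation}
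If $w$ takes the values $w_1,\dots,w_n$ with jumps at $p_1,\dots,p_{n-1}$, then
\[
\int w\,\eta=\sum_{i=1}^{n-1}(w_{i+1}-w_i)(\ell_1-\ell_2)(p_i).
\]
So \eqref{E.Q} is the restriction of the rule of the hereditary family $K^Q_n=\{v:v_{i+1}-v_i\in Q\text{ for all }i\}$, and it is self-dual. We prove that there are no other self-dual rules.

\emph{Step 1: extension from $\cB_\ell$ to $\cB$.} Let $\preceq$ be self-dual on $\cB_\ell$, and write $T_\tau X=1+\tau(X-\E X)$. For bounded variables, define $X_1\preceq'X_2$ to mean that $\mu_1=\mu_2$ and $T_\tau X_1\preceq T_\tau X_2$, where $\tau>0$ is small enough to make both variables nonnegative. The quantile difference of the new pair is $\tau\eta$. By Lemma~\ref{L.cone}(a), the definition does not depend on $\tau$, and $\preceq'$ extends $\preceq$ and satisfies (C). It is transitive and closed, because a single $\tau$ serves for any uniformly bounded family.

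To prove (M), let $X_1\preceq'X_2$, and mix both laws with a common one. Denote the new variables by $Y_1,Y_2$ and their mean by $\bar\mu$. Let $\theta_\tau$ be the difference of the distribution functions of $T_\tau X_1$ and $T_\tau X_2$. The corresponding difference for $T_\tau Y_1$ and $T_\tau Y_2$ is $\lambda\theta_\tau(\cdot-z)$, where $z=\tau(\mu_1-\bar\mu)$. Take $\tau$ so small that $|z|\le1/8$ and $|T_\tau X_j-1|\le1/8$. Consider the laws
\[
H_j^z=\tfrac14\delta_{1/2-z}+\tfrac12\,\mathrm{Law}(T_\tau X_j+z)+\tfrac14\delta_{3/2-z}\in\cB_\ell .
\]
By (M), $H_1^0\preceq H_2^0$. The two atoms lie below and above the middle component, so $(H_1^z,H_2^z)$ has the same quantile difference as $(H_1^0,H_2^0)$. Hence it is ordered, by Lemma~\ref{L.cone}(a). Since $H_1^z-H_2^z=\frac12\theta_\tau(\cdot-z)$, the same lemma gives $T_\tau Y_1\preceq T_\tau Y_2$. Thus $\preceq'$ is self-dual.

\emph{Step 2: the bounded case.} Let $K$ be the family of $\preceq'$. Distinct constants are not comparable, so $K_1=\R$. Then $K_2$ is a closed convex cone that contains the diagonal line. Hence $K_2=K_2^Q$ for one of the four cones $Q$, and $K_n\subset K_n^Q$ by heredity.

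Conversely, each vector of $K_n^Q$ is the sum of a constant vector and of vectors $(0,\dots,0,q,\dots,q)$ with $q\in Q$. All of these belong to the convex cone $K_n$, by heredity. So $K=K^Q$, and $\preceq$ is given by \eqref{E.Q}.

\emph{Step 3: the integrable case.} Let $\preceq$ be self-dual on $\cP_\ell$, and let $Q$ be the cone of its restriction to $\cB_\ell$. If a pair satisfies \eqref{E.Q}, so do the pairs obtained by averaging the quantile functions over $n$ equal intervals. Letting $n\to\infty$, we see that the pair is ordered.

Conversely, let $F_1\preceq F_2$, and let $b\ne0$ be a value of $\ell_2-\ell_1$. We have to show that $qb\le0$ for all $q\in Q$. By Proposition~\ref{P.path}, $b=\int_{-\infty}^t\theta$ for some finite $t$.

Let $\mathcal E$ be the set of positive multiples of the quantile differences of ordered pairs. By Lemma~\ref{L.cone}(a), a pair is ordered if and only if its quantile difference is in $\mathcal E$. By (C) and transitivity, $\mathcal E$ is a convex cone. It is also closed under the limits in Lemma~\ref{L.cone}(b), provided that $r_{j,k}\ge0$. Indeed, the nondecreasing functions $g_{j,k}=b_{j,k}+r_{j,k}$ in that proof are then uniformly bounded below, have equal integrals for $j=1,2$, and converge in $\mathrm{L}^1$ along a subsequence. For a fixed small $\kappa>0$, the functions $1+\kappa(g_{j,k}-\int g_{j,k})$ are therefore quantile functions of convergent ordered pairs in $\cP_\ell$.

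For small $\tau>0$, apply Lemma~\ref{L.layer} to the ordered pair $(T_\tau X_1,T_\tau X_2)$, with $\lambda=\tau$,
\[
\text{atoms }\ t_0,\ 1+\tau(t-1),\ \tfrac32\qquad\text{and weights }\ \tfrac13+s,\ \tfrac13,\ \tfrac13-\tau-s,\qquad0\le s\le\tfrac1{12}.
\]
We choose $t_0$ so that the mixtures have mean one:
\[
(\tfrac13+s)(1-t_0)=\tfrac13\tau(t-1)+\tfrac12(\tfrac13-\tau-s).
\]
For small $\tau$ this gives $t_0\in[0.4,0.8]$, which is below both supports. So $\eta_1$, $\eta_2$ and $r_j\ge0$ do not depend on $s$. Moreover, as $\tau\to0$,
\[
\int\eta_1=\tau b,\qquad\int\eta_2=-\tau b+o(\tau),\qquad\|\eta_1\|+\|\eta_2\|\le\tau\|\theta\|,\qquad\|r_j\|=o(\tau^2).
\]
By (M), the function \eqref{E.layer} belongs to $\mathcal E$. We integrate it over $s$, using Riemann sums as in Lemma~\ref{L.key}, and divide by $\tau^2$. With $N_i(u)=\int_{-\infty}^u\eta_i$, this shows that $\mathcal E$ contains
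\[
\frac1\tau\sum_{i=1}^2\Big[N_i\Big(\frac{p-i/3}{\tau}\Big)-N_i\Big(\frac{p-i/3-1/12}{\tau}\Big)\Big]+\frac{r_2(p)-r_1(p)}{12\tau^2}.
\]
The first term has supremum norm and variation at most $2\|\theta\|$. Letting $\tau\to0$, we obtain
\[
b\,\big(1_{(1/3,\,5/12)}-1_{(2/3,\,3/4)}\big)\in\mathcal E .
\]
A small positive multiple of this function is the quantile difference of a pair in $\cB_\ell$. That pair is ordered, and its value of $\ell_2-\ell_1$ at $1/2$ is a positive multiple of $b$. By Step 2, $qb\le0$ for all $q\in Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P.pool}]
Let $b\ne0$ be a value of $\ell_2-\ell_1$, and let $T>1$ lie above both supports. By Proposition~\ref{P.path}, $b=\int_0^t\theta$ for some $t\in(0,T)$. Choose a law $G$ on $\{0,t,T\}$ with mean one and with mass $g>0$ at $t$.

Apply Lemma~\ref{L.layer} to the pooled pair. Here $r_1=r_2=0$, $\int\eta_1=b=-\int\eta_2$ and $\pi_2-\pi_1=(1-\lambda)g$. We integrate \eqref{E.layer} for small $\lambda$. The difference $\ell_2-\ell_1$ of the pooled pair equals $\lambda b$ on $[\pi_1+\lambda,\pi_2]$, has absolute value at most $\lambda\|\theta\|$ on two intervals of length $\lambda$, and vanishes elsewhere. As $\lambda\to0$, its Lorenz MVR therefore tends to $1$ if $b>0$ and to $0$ if $b<0$. By assumption, both signs occur.
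\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Aab} Aaberge, R. (2001). Axiomatic characterization of the Gini coefficient and Lorenz curve orderings. \emph{Journal of Economic Theory}, 101, 115--132.
\bibitem{Atk} Atkinson, A. B. (1970). On the measurement of inequality. \emph{Journal of Economic Theory}, 2, 244--263.
\bibitem{BS} Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27, 1115--1122.
\bibitem{BCM} Ba\'illo, A., C\'arcamo, J. and Mora-Corral, C. (2024). Tests for almost stochastic dominance. arXiv:2403.15258.
\bibitem{DMO} Dubra, J., Maccheroni, F. and Ok, E. A. (2004). Expected utility theory without the completeness axiom. \emph{Journal of Economic Theory}, 115, 118--133.
\bibitem{FL} Frosini, P. and Landi, C. (2009). Reparametrization invariant norms. \emph{Transactions of the American Mathematical Society}, 361, 407--452.
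\bibitem{LL} Leshno, M. and Levy, H. (2002). Preferred by ``all'' and preferred by ``most'' decision makers: almost stochastic dominance. \emph{Management Science}, 48, 1074--1085.
\bibitem{Mac} Maccheroni, F. (2004). Yaari's dual theory without the completeness axiom. \emph{Economic Theory}, 23, 701--714.
\bibitem{MaW} Mao, T. and Wang, R. (2022). Fractional stochastic dominance in rank-dependent utility and cumulative prospect theory. \emph{Journal of Mathematical Economics}, 103, 102766.
\bibitem{MS} Muliere, P. and Scarsini, M. (1989). A note on stochastic dominance and inequality measures. \emph{Journal of Economic Theory}, 49, 314--323.
\bibitem{MSTW} M\"uller, A., Scarsini, M., Tsetlin, I. and Winkler, R. L. (2017). Between first- and second-order stochastic dominance. \emph{Management Science}, 63, 2933--2947.
\bibitem{MuW} M\"uller, A. and Wiesel, J. (2026). Almost stochastic dominance via optimal transport. arXiv:2607.28215.
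\bibitem{Roc} Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\bibitem{TWHT} Tsetlin, I., Winkler, R. L., Huang, R. J. and Tzeng, L. Y. (2015). Generalized almost stochastic dominance. \emph{Operations Research}, 63, 363--377.
\bibitem{Wei} Wei, S. (2026). A proof for generalized egalitarianism. arXiv:2610.40312.
\bibitem{Yaa} Yaari, M. E. (1987). The dual theory of choice under risk. \emph{Econometrica}, 55, 95--115.
\bibitem{Zhe} Zheng, B. (2018). Almost Lorenz dominance. \emph{Social Choice and Welfare}, 51, 51--63.
\end{thebibliography}

\end{document}
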